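# Two Triangles of Area 1/4 Cover All Unit Arcs Between Them: Escaping a Triangular Forest of Unknown Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how large a triangle must be to cover a unit arc when its angles may depend on the arc. We prove that every plane arc of length 1 fits into at least one of two fixed isosceles triangles of area $1/4$. No family of triangles of smaller area has this property, and no single triangle of area $1/4$ has it. For Bellman's lost-in-a-forest problem, it follows that the shortest path escaping every triangle of area $\mathcal A$ has length $2\sqrt{\mathcal A}$. We show that exactly two paths attain this length, up to congruence. Finally, allowing triangles of all shapes, we extend the area bound with its sharp constant to every normed plane. The proofs need no computer.

**Classification**

Metric Geometry (math.MG)

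52A40 (Inequalities and Extremum Problems), 52C15 (Packing and Covering in 2 Dimensions)

## 1 Introduction

In Bellman's lost-in-a-forest problem, a hiker who knows neither position nor heading wants the shortest path that is certain to reach the boundary. In Moser's worm problem, one wants a region of least area that holds a copy of every unit arc. An escape length for a convex forest gives, after scaling, a cover for worms [1].

For triangular forests of known shape, the zigzag of Besicovitch is optimal in the equilateral triangle [2] and in isosceles triangles with base angle between $45^\circ$ and $60^\circ$ [3]. Temerev and Doria [4] solved the base angle $36^\circ$. If the hiker knows only that the forest is convex and has a given area, a semicircle is optimal by a theorem of Moran [5]. We found no solution in the literature for a forest known only to be a triangle of given area.

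For worms, the isosceles right triangle with unit hypotenuse, of area $1/4$, covers all *convex* unit arcs (see [6]). Every unit arc lies in a *rectangle* of area $1/4$ depending on the arc [7]. To our knowledge, the best bound for a triangle containing an arbitrary unit arc is $0.25788\ldots$, even if the triangle may depend on the arc. It comes from a universal isosceles cover of Deng, reported in [8], which improved on [9]. Keller [8] has announced a universal quadrilateral of area $0.24633\ldots$.

Our starting point is Deng's paper [10]. It characterizes escape from an arbitrary triangle by one support function inequality, converts the escape length into a cover area (its Eq (22)), and scans the two base angles in search of small covers. We ask how far freedom in the angles can lower the area, granting even a different triangle for each arc. The answer is exactly $1/4$. The contributions are as follows.

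- Every unit arc fits into the isosceles triangle with base $1$ and height $1/2$, or into the one with base $\sqrt5/2$ and height $1/\sqrt5$ (Theorem 5).
- Exactly two unit arcs need area $1/4$ (Theorem 6), and one triangle of that area is not enough (Theorem 7).
- In any normed plane, the infimum of the areas of triangles containing an arc of length $L$ is at most $\omega L^2/4$, where $\omega$ is the largest determinant of two unit vectors. This is sharp for each norm (Theorem 10).

Since two triangles are used, these results do not lower the area of a single universal cover.

The lemmas in Sections 2.1 and 2.2 are known, and we prove them for completeness. The summation device in Section 2.3 is that of [4, Lemma 4.2], and comparing placements on opposite sides of an arc goes back at least to [2].

## 2 Derivation and proof of bounds

### 2.1 Proof of concept

An *arc* is a continuous rectifiable path, possibly self-intersecting. For a compact set $X$, let $\Delta(X)$ be the infimum of the areas of triangles containing $X$. It depends only on the convex hull, and it is continuous on convex bodies.

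Fix a supporting line of a convex polygon $H$. The *weight* of a chord parallel to this line is its length times its distance from the line. Let $G$ be the largest weight. The next lemma is the familiar midpoint property of minimal triangles [11].

**Lemma 1 (Chords and triangles).** *The least area of a triangle containing $H$ with a side on the given line is $2G$. In a triangle of this area, a chord of weight $G$ is the midline.*

*Proof.* If a triangle with base $b$ and height $w$ contains a chord of length $\ell$ at height $y$, then $\ell/b+y/w\le1$. Hence $bw/2\ge2\ell y$, with equality only for the midline.

Conversely, write $H=\{x_1(y)\le x\le x_2(y)\}$, and let $G=\ell_0y_0$. The concave function $x_2-x_1$ lies below $G/y$ and touches it at $y_0$. It therefore lies below the tangent $\ell_0(2-y/y_0)$. Choose an affine function $g$ between the concave function $x_2-\ell_0(2-y/y_0)$ and the convex function $x_1$. The triangle $y\ge0$, $0\le x-g(y)\le\ell_0(2-y/y_0)$ contains $H$ and has area $2G$. ∎

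**Lemma 2 (Parallelograms; see [12]).** *A parallelogram $\Pi$ has $\Delta(\Pi)=2\operatorname{area}\Pi$. If a triangle $T\supset\Pi$ has this area, then some side of $T$ contains a side of $\Pi$, and the opposite side of $\Pi$ is a midline of $T$.*

*Proof.* Shrink $T$ until its sides support $\Pi$, and put one side on $y=0$. Label the vertices $0,U,W,U+W$ with $0\le y(U)\le y(W)$. The horizontal chord from $W$ ends at a point $Z$ of $[U,U+W]$. The triangle $0WZ$ is half of $\Pi$, so this chord has weight $\operatorname{area}\Pi$. It is the heaviest chord when $y(U)=0$. Lemma 1 gives the formula.

In the equality case $WZ$ is the midline. If $y(U)=0$, we are done. Otherwise $Z$ is interior to $[U,U+W]$, or $Z=U$ and $U+W$ is the apex. Either way $[U,U+W]$ lies on a side of $T$, and we repeat the argument with that side as base. ∎

Consider the two unit arcs
$$
\Gamma_U:\ (0,\tfrac14)\to(0,0)\to(\tfrac12,0)\to(\tfrac12,\tfrac14),\qquad
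\Gamma_Z:\ (0,\tfrac14)\to(0,0)\to(\tfrac12,0)\to(\tfrac12,-\tfrac14).
$$
Both hulls are parallelograms of area $1/8$, so
$$
\Delta(\Gamma_U)=\Delta(\Gamma_Z)=\tfrac14. \tag{1}
$$
The hull edges that these arcs do not traverse have lengths $1/2$ and $\sqrt5/4$. Doubling them gives the bases of our triangles. Put
$$
T(b,k)=\{(x,y):y\ge0,\ |x|+ky\le b/2\},\qquad T_1=T(1,1),\qquad T_2=T\big(\tfrac{\sqrt5}2,\tfrac54\big).
$$
The area of $T(b,k)$ is $b^2/(4k)$, so $T_1$ and $T_2$ have area $1/4$.

Let $h_X(w)=\max_{z\in X}w\cdot z$. For a rotation $R$, define
$$
F_k(R)=h_X\big(R(-1,k)\big)+h_X\big(R(1,k)\big)+h_X\big(R(0,-2k)\big),\qquad f_k(X)=\min_RF_k(R). \tag{2}
$$
The three vectors sum to zero, so the corresponding supporting lines bound a translate of $R\,T(F_k(R),k)$. Thus $X$ fits into $T(b,k)$ exactly when $f_k(X)\le b$. This is the isosceles case of the criterion in [10, Theorem 4]. The function $f_k$ is continuous in the Hausdorff metric and invariant under all isometries.

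### 2.2 Reduction to polygonal chain

A *hull chain* is a polygonal path $v_1\dots v_N$, $N\ge3$, that visits each vertex of a convex polygon $H$ once, such that every set $\{v_1,\dots,v_j\}$ is a block of consecutive vertices of $H$. Euclidean versions of the next two lemmas appear in [8, Section 4.1]. The second is the $\Lambda$-property of [2].

**Lemma 3 (Reduction).** *In any norm, the convex hull of a non-collinear arc of length $L$ is a limit of hulls of hull chains of length at most $L$.*

*Proof.* Let $H$ be the hull of a sufficiently dense finite subset of the arc. A shortest polygonal path through the vertices of $H$ has length at most $L$. Among the shortest visiting orders, take one of least Euclidean length.

No two edges cross. Otherwise, reversing the part between them would decrease the Euclidean length without increasing the length in the norm. If $\{v_1,\dots,v_j\}$ were not a block, two of its vertices would alternate around $H$ with two later vertices. Then $v_1\dots v_j$ would cross $v_{j+1}\dots v_N$. ∎

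A *gap* is an edge $AC$ of $H$ with $A=v_a$, $C=v_c$ and $c\ge a+2$. It divides the vertices into

- the *head* $v_1,\dots,v_a$,
- the *middle* $v_{a+1},\dots,v_{c-1}$,
- the *tail* $v_c,\dots,v_N$.

Walk around $\partial H$ from $A$, away from $C$. By the block property, we meet first the head, then the middle in visiting order, and then the tail, ending at $C$. Put $B=v_{a+1}$, and let $D$ be the vertex just before $B$ on this walk. If $D\ne A$, then $DB$ is also a gap, and its last middle vertex is $A$.

**Lemma 4 (Principal gap).** *Every hull chain has a gap, called principal, whose middle contains a vertex farthest from the line of the gap.*

*Proof.* The outer unit normals at $v_1,\dots,v_j$ form an arc $I_j$ of the circle, with $|I_1|<\pi<|I_{N-1}|$. Take the first $j$ with $|I_j|\ge\pi$. The common endpoint $\nu$ of $I_{j-1}$ and $I_j$ is the normal of an edge $v_av_c$ with $a<j<c$. Since $-\nu\in I_j\setminus I_{j-1}$, the vertex $v_j$ is farthest from that edge. ∎

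### 2.3 Derivation of bound for two triangles

Let $X_1,\dots,X_n$ be points in visiting order on a path of length $L$, with repetitions allowed. Attach to them vectors $w_1,\dots,w_n$ with sum zero, and put $S_i=w_1+\dots+w_i$. Summation by parts gives
$$
\sum_iw_i\cdot X_i=-\sum_{i<n}S_i\cdot(X_{i+1}-X_i)\le L\max_i|S_i|. \tag{3}
$$

**Theorem 5 (Two triangles cover all unit arcs).** *Every arc of length at most $1$ can be rotated and translated into $T_1$ or into $T_2$.*

*Proof.* Collinear arcs fit along the base of $T_1$. Put $k=5/4$. By Lemma 3 and continuity, it suffices to prove that a hull chain of length $L$ satisfies
$$
f_1\le L\qquad\text{or}\qquad f_k\le\tfrac{\sqrt5}2L.
$$

Place a principal gap $AC$ on the $x$-axis, with $H$ above it and $A$ to the left of $C$. Write normals as $(\sin\psi,\cos\psi)$. There are $\varphi,\varphi'\ge0$ such that the normals at the head, middle and tail fill the intervals $[-\pi,-\varphi]$, $[-\varphi,\varphi']$ and $[\varphi',\pi]$. Reflecting and reversing the chain if necessary, assume $\varphi\le\varphi'$.

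A *contact* of a vector is a vertex maximizing the scalar product with it. Put
$$
j=(0,1),\qquad p=(-1,k),\qquad q=(1,k),\qquad\alpha=\arctan\tfrac45 .
$$
The vectors $p,q$ have angles $-\alpha,\alpha$. When $\varphi\le\pi/4$, put $m=\tan\varphi$, so that $n=(-m,1)$ is an outer normal of the edge $DB$. Five cases cover all possibilities.

**Case 1: $\varphi\ge\pi/4$.** The vectors $(-1,1)$ and $(1,1)$ have contacts $P,Q$ in the middle. To $A,P,Q,C$ attach
$$-j,\quad(-1,1),\quad(1,1),\quad-j.$$
The left side of Eq (3) is $F_1(I)$. The partial sums are $(0,-1),(-1,0),(0,1)$, so $f_1\le L$.

In the remaining cases, $P$ and $Q$ are contacts of $p$ and $q$.

**Case 2: $\alpha\le\varphi\le\pi/4$.** Take $P,Q$ in the middle. To $D,A,P,Q,C$ attach
$$\tfrac12n,\quad-1.4j,\quad p-\tfrac12n,\quad q,\quad-1.1j.$$
The left side of Eq (3) is $F_k(I)+\frac12n\cdot(D-P)\ge F_k(I)$. The partial sums are
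$$(-m/2,\,0.5),\quad(-m/2,\,-0.9),\quad(-1,\,-0.15),\quad(0,\,1.1).$$
Since $m\le1$, we get $f_k\le1.1L$.

**Case 3: $\arctan\frac14\le\varphi\le\alpha\le\varphi'$.** Take $P$ in the head and $Q$ in the middle. To $P,A,B,Q,C$ attach
$$p-0.55n,\quad-1.4j,\quad0.55n,\quad q,\quad-1.1j.$$
The left side of Eq (3) is $F_k(I)+0.55\,n\cdot(B-P)\ge F_k(I)$. The partial sums are
$$(-1+0.55m,\,\pm0.7),\quad(-1,\,-0.15),\quad(0,\,1.1).$$
Since $\frac14\le m\le\frac45$, we get $f_k\le1.111L$. Note that $\sqrt5/2=1.118\ldots$.

**Case 4: $\varphi'\le\alpha$.** The head contains $P$ and a contact $P'$ of $-q$. The tail contains $Q$ and a contact $Q'$ of $-p$. Let $M$ be a highest vertex in the middle. To $P,P',A,M,C,Q,Q'$ attach
$$2p,\quad-q,\quad-2kj,\quad2kj,\quad-2kj,\quad2q,\quad-p.$$
The first two points may occur in either order, and so may the last two. The left side of Eq (3) is $2F_k(I)+F_k(-I)$. Every partial sum is one of $2p$, $-q$, $(-3,\pm k)$, $p$, $-2q$, and has norm at most $13/4$. Hence $f_k\le\frac{13}{12}L$.

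**Case 5: $\varphi\le\arctan\frac14$ and $\alpha\le\varphi'$.** We combine the triangles based on $AC$ and on $DB$. Put $u=\tan(\varphi/2)\le1/8$, and rotate the plane clockwise by $\varphi/2$. The outer normals of $AC$ and $DB$ become $n_-=(-u,-1)$ and $n_+=(-u,1)$. Put
$$
p_\mp=\big(-1+ku,\ \pm(k+u)\big),\qquad q_\mp=\big(1+ku,\ \pm(k-u)\big).
$$
Each of $(p_-,q_-,2kn_-)$ and $(q_+,p_+,2kn_+)$ is a rotation of $(p,q,-2kj)$ multiplied by $\sqrt{1+u^2}$.

Before the rotation, $p_-,p_+,q_-,q_+$ have angles $-\alpha$, $\alpha-\pi-\varphi$, $\alpha$ and $\pi-\alpha-\varphi$. So they have contacts $P,P',Q,Q'$ with $P,P'$ in the head, $Q$ in the middle, and $Q'$ outside the head. Set
$$
\sigma=\tfrac52u,\qquad s=\tfrac34-\tfrac{41}8u-\tfrac52u^2,\qquad t=\tfrac34+\tfrac{41}8u-\tfrac52u^2,
$$
and attach vectors as in Table 1.

| Points | Vectors |
|---|---|
| $P,\ P',\ D$ | $a_1=(1+\sigma)p_-,\quad a_2=(1-\sigma)p_+,\quad a_3=s\,n_+$ |
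| $A$ | $a_4=(2k(1+\sigma)-t)\,n_-$ |
| $B$ | $(2k(1-\sigma)-s)\,n_+$ |
| $Q,\ Q',\ C$ | $b_1=(1+\sigma)q_-,\quad b_2=(1-\sigma)q_+,\quad b_3=t\,n_-$ |

*Table 1: Vectors for Case 5. The rows are in visiting order.*

The vectors sum to zero. The left side of Eq (3) is $\sqrt{1+u^2}$ times a sum of two values of $F_k$ with weights $1\pm\sigma$, so it is at least $2\sqrt{1+u^2}\,f_k$. Each partial sum has one of three forms:

- a subsum of $a_1,a_2,a_3$;
- the sum $a_1+a_2+a_3+a_4$;
- the negative of a subsum of $b_1,b_2,b_3$ in which $b_1$ occurs only together with $b_3$, because $Q$ precedes $C$.

The Appendix lists these vectors and checks that all have norm at most $\sqrt{5(1+u^2)}$. Equality holds only for $u=0$ and the three sums
$$
a_1+a_3=(-1,2),\qquad a_1+a_2+a_3+a_4=(-2,-1),\qquad-(b_2+b_3)=(-1,2). \tag{4}
$$
Eq (3) now gives $f_k\le\frac{\sqrt5}2L$. ∎

### 2.4 Proof of uniqueness and minimality

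**Theorem 6 (Extremal arcs).** *A unit arc $\gamma$ has $\Delta(\gamma)=1/4$ if and only if it is congruent to $\Gamma_U$ or $\Gamma_Z$, up to parametrization.*

*Proof.* One direction is Eq (1). Suppose $\Delta(\gamma)=1/4$. Then $f_1(\gamma)\ge1$ and $f_{5/4}(\gamma)\ge\sqrt5/2$.

Take approximating hull chains from Lemma 3. All but finitely many fall under Case 1 or Case 5, since the other cases give $f_{5/4}\le1.111$. Position them as in the proof above, with $A=0$, and give them constant speed on $[0,1]$. Pass to a subsequence with a fixed case and a fixed order of marked points, along which the paths, the marked times and (in Case 5) $u$ converge.

The limit $\Gamma$ has length at most $1$, and its hull is congruent to that of $\gamma$. For $\Gamma$, the left side of Eq (3) is at least $1$ in Case 1 and at least $\sqrt{5(1+u^2)}$ in Case 5. So equality holds throughout. Therefore $\Gamma$ is the polygon through its marked points and has length $1$, and each nonzero edge points opposite to a partial sum attaining the norm bound.

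In Case 1, $\Gamma$ goes up, right and down from $A$ to $C$. In Case 5, $u=0$, and Eq (4) shows that $\Gamma$ is $DABC$ with edge directions $(1,-2),(2,1),(1,-2)$. Here $DB$ and $AC$ are both horizontal.

In both cases $\Gamma$ has two end segments of equal length $l$, perpendicular to a middle segment of length $1-2l$. Its hull is a parallelogram, so Lemma 2 gives $2l(1-2l)=1/4$, that is, $l=1/4$.

Thus $\gamma$ has the hull of $\Gamma_U$ or $\Gamma_Z$, and it visits all four vertices. Two disjoint pairs of these vertices are at distance $1/4$, and every other pair is at distance at least $1/2$. So $\gamma$ consists of the two short sides joined by a segment of length $1/2$. ∎

**Theorem 7 (One triangle is not enough).** *No triangle of area at most $1/4$ covers all unit arcs, even if reflections are allowed.*

*Proof.* Suppose $T$ does. By Eq (1), its area is $1/4$. Let $\Gamma$ be $\Gamma_U$ or $\Gamma_Z$. We claim that some copy of $\Gamma$ in $T$ has none of its three segments on $\partial T$.

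Scale the outer normals $w_i$ of $T$ so that $\sum w_i=0$ and $\sum h_T(w_i)=1$. For $R\in O(2)$, put $\Phi_X(R)=\sum h_X(Rw_i)$. As in Eq (2), $X$ lies in a translate of $RT$ exactly when $\Phi_X(R)\le1$. By Eq (1), the minimum of $\Phi_\Gamma$ is $1$.

As a function of the angle, $\Phi_\Gamma$ consists of finitely many pieces with $\Phi_\Gamma''=-\Phi_\Gamma<0$. So its minimum points are breakpoints, with nonzero one-sided derivatives. If $d(R)$ is the distance to these points, then $\Phi_\Gamma\ge1+c_1d$ for some $c_1>0$.

Suppose the claim fails. For each segment of $\Gamma$ that is an edge of the hull, push its midpoint outward by $\varepsilon$. The new arc $\Gamma_\varepsilon$ has length $1+O(\varepsilon^2)$ and a larger hull. At every minimum point of $\Phi_\Gamma$, one support value has grown by a fixed multiple of $\varepsilon$. Since $\Phi_{\Gamma_\varepsilon}$ is Lipschitz uniformly in $\varepsilon$,
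$$
\Phi_{\Gamma_\varepsilon}\ge1+\max(c_1d,\ c_2\varepsilon-c_3d)\ge1+c_4\varepsilon
$$
with positive constants. For small $\varepsilon$, the arc $\Gamma_\varepsilon$ rescaled to unit length does not fit into $T$. This proves the claim.

Apply Lemma 2 to such a copy of $\Gamma_U$. The untraversed side of the rectangle lies on $\partial T$, so $T$ has a base $1$ and height $1/2$. The short segments drop perpendicularly from the midpoints of the other two sides and are not on $\partial T$. Hence both base angles are acute, and every side of $T$ is shorter than $\sqrt5/2$. But Lemma 2 applied to such a copy of $\Gamma_Z$ gives a side of length $\sqrt5/2$, a contradiction. ∎

### 2.5 Extension to normed planes

The tie between $\Gamma_U$ and $\Gamma_Z$ persists in every norm. Write $[u,v]$ for the determinant. For a norm $\|\cdot\|$, put
$$\omega=\max\{[u,v]:\|u\|,\|v\|\le1\}.$$
Lengths are now measured in this norm, and area remains Lebesgue area. We shall prove $\Delta\le\omega L^2/4$. This subsection does not use Sections 2.3 and 2.4.

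Scale the norm so that $\omega=1$. Enlarge the unit ball to a centrally symmetric convex body of largest area with $\omega=1$. This can only shorten arcs. By maximality,
$$
\|v\|=\max_{\|u\|\le1}[u,v], \tag{5}
$$
since a vector $v$ for which the right side is at most $1$ could be added to the ball together with $-v$. These are the Radon norms [13]. We assume Eq (5) in the next two lemmas.

Call an affine function *short* if it is $1$-Lipschitz. For a hull chain of length $L$, let $\lambda(X,Y)$ be the length between $X$ and $Y$, and let $\lambda(X)$ be the length after $X$.

Fix a gap $AC$. Put the origin at $A$, and let $e=C/\|C\|$. Orient the plane so that the short function $y=[e,\cdot]$, the *height*, is nonnegative on $H$. A chord $PQ$ with $Q-P=\ell e$ at height $y_0$ has weight $\ell y_0$.

The pairs of unit vectors with $[u,v]=1$ form a compact set. It projects onto the unit circle with connected fibres, so it is connected. It is also invariant under negation. Hence we can fix a pair with $u+v=e/\rho$ for some $\rho>0$. Then $[u,e]=[e,v]=\rho\le1$. The short functions $g_+=[u,\cdot]$ and $g_-=[v,\cdot]$ satisfy
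$$
g_++g_-=y/\rho,\qquad g_\pm(e)=\pm\rho. \tag{6}
$$

Call the tail *wide* if it contains a maximizer of $g_+$ on $H$. Call the head *wide* if it contains a maximizer of $g_-$. Otherwise call them *narrow*. Reversing the chain and the orientation, and replacing $(u,v)$ by $(-v,-u)$, interchanges the two definitions.

**Lemma 8 (Wide and narrow ends).**

*(a) If the head and tail are wide, then a chord parallel to $AC$ and no higher than some middle vertex has weight at most $L^2/8$.*

*(b) If the tail is narrow, then every tail vertex $Z$ is strictly lower than $v_{c-1}$. Moreover, $\lambda(X,Z)\ge\|Z-X\|+y(Z)$ for every point $X$ of the chain up to $v_{c-1}$.*

*Proof.* (a) Let $V_-$ and $V_+$ be the two maximizers, let $M$ be the middle vertex, and let the chord be $PQ$ as above. The chain visits $V_-,A,M,C,V_+$ in order. By Eq (6),
$$
\begin{aligned}
L&\ge g_-(V_-)+g_+(M)+g_-(M-C)+g_+(V_+-C)\\
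&=g_-(V_-)+g_+(V_+)+y(M)/\rho\\
&\ge g_-(P)+g_+(Q)+y_0/\rho=\rho\ell+2y_0/\rho\ge\sqrt{8\ell y_0}.
\end{aligned}
$$

(b) By the triangle inequality, it suffices to take $X=v_{c-1}$. On the boundary walk from $A$ to $C$, the function $g_+$ is largest where the edge direction passes $u$. Since the tail is narrow, all edges after $X$ have directions strictly between $u$ and $-e$. Thus $Z-X=\tau u-se$ with $\tau,s>0$, and $y(Z)<y(X)$.

Let $Z_0$ be the point of $[X,C]$ at the height of $Z$. Then $Z=Z_0+de$ with $d\ge0$. The convex function $\xi\mapsto\|\tau u-\xi e\|+\rho\xi$ is at least $[\tau u-\xi e,v]+\rho\xi=\tau$, which is its value at $0$. So it is nondecreasing for $\xi\ge0$. Comparing $\xi=s$ with $\xi=s+d$ gives
$$\|Z_0-X\|\ge\|Z-X\|-\rho d.$$
Also, by Eq (6),
$$\|Z_0-C\|+\|Z-C\|\ge g_-(Z_0-C)+g_+(Z-C)=\rho d+y(Z)/\rho.$$
The two left sides add up to $\|C-X\|+\|Z-C\|\le\lambda(X,Z)$. Since $\rho\le1$, the result follows. ∎

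**Lemma 9 (Length of an end).**

*(a) Let the tail be narrow, and let $X$ lie on the chain between $B$ and $v_{c-1}$. Then $\lambda(X)\ge\|Q-X\|+y(Q)$ for all $Q$ in the hull of $X$ and the later vertices.*

*(b) Let $\eta$ be a multiple of $y$ with factor in $(0,1]$. Let $f$ be linear, with $f$ and $f-\eta$ short. Let $X,V$ be vertices from $B$ onward, and assume that $X$ is in the middle or the tail is narrow. Then*
$$
\lambda(B)\ge\begin{cases}\|X-B\|+\eta(X)+f(V-X)&\text{if $X$ is no later than $V$},\\ \|V-B\|+\max(\eta(X),\eta(V))&\text{if $X$ is later than $V$}.\end{cases}
$$

*Proof.* (a) By convexity, we may assume that $Q$ is $X$ or a later vertex. If $Q$ is in the tail, use Lemma 8(b). Otherwise the chain still has to descend from $Q$ to $C$.

(b) Let $X$ be no later than $V$. If $X$ is in the tail, add $\lambda(X,V)\ge f(V-X)$ to Lemma 8(b). If $X$ is in the middle, then according as $V$ is in the middle or the tail,
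$$
\lambda(X)\ge(f-\eta)(V-X)+\eta(V)\qquad\text{or}\qquad\lambda(X)\ge(f-\eta)(C-X)+f(V-C).
$$
Both right sides equal $\eta(X)+f(V-X)$.

Let $X$ be later than $V$. If $V$ is in the middle, the chain after $V$ visits both $X$ and $C$, so $\lambda(V)\ge\max(\eta(X),\eta(V))$. If $V$ is in the tail, apply Lemma 8(b) to $V$ and add $\lambda(V,X)\ge|\eta(X)-\eta(V)|$. ∎

**Theorem 10 (Sharp bound in every normed plane).** *For any norm, every arc $\gamma$ of length $L$ satisfies $\Delta(\gamma)\le\omega L^2/4$. If $u,v$ are unit vectors with $[u,v]=\omega$, then equality holds for the two paths with steps $Lu/4,\ Lv/2,\ \pm Lu/4$.*

*Proof.* The equality statement follows from Lemma 2. For the bound, assume $\omega=1$ and Eq (5). Collinear arcs have $\Delta=0$. By Lemmas 1 and 3, it suffices to show that every hull chain has a gap whose largest weight is at most $L^2/8$.

Take a principal gap $AC$ and a heaviest chord $PQ$, with $Q-P=\ell e$, height $y_0$ and weight $G=\ell y_0$. If both ends are wide, Lemma 8(a) finishes the proof. Otherwise, reverse the chain if necessary so that the tail is narrow. Write
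$$L=L_1+\delta+L_2,$$
where $L_1$ is the length up to $A$, $\delta=\|B\|$ and $L_2=\lambda(B)$.

Since the gap is principal, the head is no higher than $B$, and $Q$ lies in the hull of the vertices from $B$ onward. We are done whenever $L\ge\ell+2y_0$, because $(\ell+2y_0)^2\ge8G$.

**Step 1: Two easy positions.** If $y_0>y(B)$, then $P$ lies on the chain between $B$ and $v_{c-1}$. Lemma 9(a) gives $L\ge\lambda(A,P)+\lambda(P)\ge\ell+2y_0$. So assume $y_0\le y(B)$. Then $P$ lies in the hull of the head and $B$, and
$$
g(P)\le\max(L_1,g(B))\quad\text{for every short linear }g. \tag{7}
$$

Choose a unit vector $z$ with $[e,z]=1$, and put $x_0=[\cdot,z]$. Then $(x_0,y)$ are the coordinates in the basis $e,z$, and
$$\max(|x_0|,|y|)\le\|\cdot\|\le|x_0|+|y|.$$
If $x_0(B)\le0$, Eq (7) gives $L_1\ge x_0(B-P)$. Also $\delta\ge y_0$, and $L_2\ge x_0(Q-B)+y_0$ by Lemma 9(a). Again $L\ge\ell+2y_0$. So assume $x_0(B)>0$.

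**Step 2: Coordinates adapted to $AB$.** Choose $\theta\in[0,1]$ so that $x=x_0+\theta y$ satisfies $x(B)=\delta$. The coordinates $(x,y)$ preserve area. In them $e=(1,0)$ and $B=\delta(1,r)$ with $0<r\le1$. By convexity, $\|(1,s)\|\le1$ for $0\le s\le r$. We will use three facts:

- $y-sx=[(1,s),\cdot]$ is short for $0\le s\le r$;
- $x/2$ is short;
- $x(w)\le x_0(w)\le\|w\|$ whenever $y(w)\le0$.

The head satisfies $rx\le y\le y(B)$. Hence the line $DB$ has a slope $m\in[0,r]$. Put
$$b=(r-m)\delta,\qquad\eta=b+mx-y.$$
The function $\eta$ is short, vanishes on $DB$, and is nonnegative on $H$. In particular $L_1\ge\eta(A)=b$. With $E=\max(\delta,x(Q))$, Lemma 9(a) gives
$$
L\ge L_1+E+y_0. \tag{8}
$$

**Step 3: Further cases settled by $AC$.** If $x(P)\ge0$, then $y_0\le b+mx(P)\le L_1+x(P)$, and Eq (8) gives $L\ge\ell+2y_0$.

So let $d=-x(P)>0$. Then $y_0\le b$ and $\ell\le E+d$. We have $L_1\ge d$ by the third fact above, and $L_1\ge y_0+rd$ by Eq (7).

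If $r-m\le1/8$, then $y_0\le E/8$, and Eq (8) gives $L^2\ge(E+d)^2\ge8G$. If $m\ge r/2$, then $y_0\le rE/2$, and Eq (8) gives
$$L\ge E+2y_0+rd\ge E+2y_0(E+d)/E\ge\sqrt{8G}.$$

There remains the case $m<r/2$, $m<r-1/8$. Here $D\ne A$, so $DB$ is a gap. Put
$$\kappa=\min(\tfrac12,r-m),\qquad\kappa'=\min(\tfrac12,r),\qquad\mu=\kappa+\kappa'\le1.$$
Since $m<\frac12$ and $m<r-\frac18\le2r^2$, we have
$$
m\le2\kappa'^2. \tag{9}
$$

**Step 4: The length after $B$.** The head satisfies $rx\le y\le b+mx$, so $x\le\delta$ there. Hence some vertex $V$ from $B$ onward maximizes $x$ on $H$. Consider the affine function
$$
\begin{aligned}
\Psi(X)&=\mu x_0(X-B)+y(X)+\kappa'x(V-X)\\
&=\mu x_0(V-B)-\kappa x(V-X)+(1-\mu\theta)y(X)+\mu\theta\,y(V).
\end{aligned}
$$
Apply Lemma 9(b) with the height $y$ and $f=\kappa'x$. Use the first expression when $X$ is no later than $V$, and the second otherwise. This gives $\Psi(X)\le L_2$ at every vertex from $B$ onward, and hence at $Q$. Since $y(Q-B)\le0$, we obtain
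$$
L_2\ge\kappa x(Q-B)+\kappa'x(V-B)+y_0. \tag{10}
$$

**Step 5: The length before $A$.** Let $P'Q'$ be a heaviest chord for the gap $DB$. Put $y'=\eta(P')$ and $\ell'=x(Q'-P')>0$. Its weight is $G'=\ell'y'$. Define
$$X_*=P'\ \text{ if }y'\le b,\qquad X_*=A\ \text{ if }y'>b.$$

The tail of $DB$ is wide by Lemma 8(b), since it contains $C$ and $\eta(C)\ge\eta(A)$. If $y'\le b$ and the head of $DB$ is also wide, Lemma 8(a) gives $G'\le L^2/8$ and we are done. So when $y'\le b$, we may assume that the head of $DB$ is narrow. In this case $P'$ lies on the boundary between $D$ and $A$, in the hull of $v_1,\dots,v_a$.

Let $W$ minimize $x$ among $v_1,\dots,v_a$, so that $x(W)\le x(P)$. Apply Lemma 9(b) to the gap $DB$ of the reversed chain, whose first middle vertex is $A$, with $\eta$ and $f=-\kappa x$. This is allowed because $\eta$ is $\|(1,m)\|\le1$ times the height over $DB$, and because $m+\kappa\le r$. For each vertex $X$ to which the lemma applies,
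$$
L_1\ge\|X\|+\eta(X)+\kappa x(X-W)\qquad\text{or}\qquad L_1\ge\|W\|+\eta(X).
$$
Now $-\mu x\le\|\cdot\|$ on $H$, and $x(W)\le x(X)$. So either inequality gives $L_1\ge\eta(X)-\kappa'x(X)-\kappa x(W)$.

The lemma always applies to $X=A$, and it applies to all of $v_1,\dots,v_a$ when $y'\le b$. The last bound is affine in $X$, so
$$
L_1\ge\eta(X_*)-\kappa'x(X_*)-\kappa x(P). \tag{11}
$$

**Step 6: Adding the estimates.** Eqs (10) and (11) give
$$
L\ge\Big[(\tfrac12-\kappa)\delta+\kappa\ell+y_0\Big]+\Big[(\tfrac12-\kappa')\delta+\kappa'x(V-X_*)+\eta(X_*)\Big].
$$
Either $\kappa=\frac12$ or $\kappa\delta=b\ge y_0$. So the first bracket is at least $\kappa\ell+y_0/(2\kappa)\ge\sqrt{2G}$.

Likewise $\eta(X_*)\le b\le r\delta$, so the second bracket is at least
$$
\kappa'x(V-X_*)+\frac{\eta(X_*)}{2\kappa'}\ \ge\ \kappa'\ell'+\frac{y'}{2\kappa'}\ \ge\ \sqrt{2G'}.
$$
The first inequality here is immediate if $X_*=P'$. If $X_*=A$, it follows from $x(V)\ge\ell'+x(P')$ and
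$$0<y'-b\le m\,x(P')\le2\kappa'^2x(P'),$$
which uses $y(P')\ge0$ and Eq (9).

Thus $L\ge\sqrt{2G}+\sqrt{2G'}$, and $\min(G,G')\le L^2/8$. ∎

## 3 Results for triangle of unknown shape

A path *escapes* a triangle if no rotated and translated copy of the triangle contains the path in its interior. So $\gamma$ escapes every triangle of area $\mathcal A$ exactly when $\Delta(\gamma)\ge\mathcal A$. Eq (1) and Theorems 5, 6 and 10 give the following.

**Corollary 11 (Triangular forest of known area).** *In the Euclidean plane, the shortest path escaping every triangle of area $\mathcal A$ has length $2\sqrt{\mathcal A}$. The optimal paths are exactly the similar copies of $\Gamma_U$ and $\Gamma_Z$ of this length. The optimal length is unchanged if the forest is also known to be similar to one of $T_1,T_2$, without knowing which. In a normed plane, the shortest path escaping every triangle of area $\mathcal A$ has length $2\sqrt{\mathcal A/\omega}$.*

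For a known triangle, [10] shows that optimal polygonal chains approach the optimal length as the number of segments grows. For an unknown triangle, three segments already attain it.

Table 2 summarizes the Euclidean covering problem. By Theorem 7, the area in Eq (22) of [10] exceeds $1/4$ for every pair of base angles. A second triangle brings the area down to $1/4$, and further triangles gain nothing.

| Triangles allowed | Least common area needed for all unit arcs |
|---|---|
| One | Greater than $1/4$ (Theorem 7), and at most $0.25788\ldots$ (Deng, see [8]) |
| Two | Exactly $1/4$ (Theorem 5 and Eq (1)) |
| Arbitrarily many | Exactly $1/4$ |

*Table 2: Covering unit arcs by a family of triangles.*

We leave open the corresponding problem for convex quadrilaterals of unknown shape, and the question of which norms admit a finite family of shapes in Theorem 10.

## 4 Appendix: Partial sums in Case 5

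Throughout, $0\le u\le1/8$, so $0\le\sigma\le5/16$, $0<s\le3/4$ and $0<t<1.4$. We must show that each partial sum has squared norm at most $5(1+u^2)$.

We have $|p_\pm|^2=|q_\pm|^2=\frac{41}{16}(1+u^2)$ and $|n_\pm|^2=1+u^2$. Since $(\frac{21}{16})^2\cdot\frac{41}{16}<5$, the bound is strict for each of $a_1,a_2,a_3,b_2,b_3$. Since $p_+\cdot n_+<0$, we also have $|a_2+a_3|^2\le\frac{50}{16}(1+u^2)$. Table 3 gives the remaining sums.

| Row | Sum | First coordinate | Second coordinate |
|---|---|---|---|
| 1 | $a_1+a_2$ | $-2+\frac52u$ | $\frac{25}4u+5u^2$ |
| 2 | $a_1+a_2+a_3$ | $-2+\frac74u+\frac{41}8u^2+\frac52u^3$ | $\frac34+\frac98u+\frac52u^2$ |
| 3 | $b_1+b_3$ | $1+3u-2u^2+\frac52u^3$ | $\frac12-3u$ |
| 4 | $a_1+a_2+a_3+a_4$ | $-2+4u^2$ | $-1$ |
| 5 | $a_1+a_3$ | $-1-2u+\frac{33}4u^2+\frac52u^3$ | $2-u$ |
| 6 | $b_2+b_3$ | $1-2u-\frac{33}4u^2+\frac52u^3$ | $-2-u$ |
| 7 | $b_1+b_2+b_3$ | $2+\frac74u-\frac{41}8u^2+\frac52u^3$ | $-\frac34+\frac98u-\frac52u^2$ |

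*Table 3: The remaining partial sums, up to sign.*

In rows 1–3, the first coordinate has absolute value at most $2$ and the second less than $1$, so the bound is strict. In row 4 the bound is clear, and it is strict for $u>0$.

In rows 5 and 6, the first coordinates have absolute values at most $1+2u$ and $1-2u$, strictly so for $u>0$. The bound follows from
$$(1\pm2u)^2+(2\mp u)^2=5(1+u^2).$$

In row 7, the squared norm is
$$
\tfrac{73}{16}+\tfrac{85}{16}u-\tfrac{795}{64}u^2-\tfrac{217}{16}u^3+\tfrac{2641}{64}u^4-\tfrac{205}8u^5+\tfrac{25}4u^6\ \le\ \tfrac{73}{16}+\tfrac{85}{16}u-12u^2.
$$
Subtracting the right side from $5(1+u^2)$ leaves $17u^2-\frac{85}{16}u+\frac7{16}$. This is positive, since its discriminant is $-391/256$.

Hence equality occurs only in rows 4–6 at $u=0$, as stated in Eq (4).
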